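# Densest Subgraph in Linearly Many Bits and an Optimal Number of Passes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finding the densest part of a graph is a basic task in the analysis of large networks. Bahmani, Kumar and Vassilvitskii obtained a $(2+2\epsilon)$-approximation with $O(\log_{1+\epsilon} n)$ streaming passes and $O(n\log n)$ bits of memory. We improve all three parameters for insertion-only streams of simple undirected graphs. For $1/\log n\le\epsilon\le1/2$, our randomized algorithm finds a $(1+\epsilon)$-approximation with $O(\log_{1+\epsilon}\log n)$ passes and $O(n\log(1/\epsilon))$ bits. For fixed $\epsilon$, the memory is therefore proportional to the length of the answer. We prove that, once $n$ is large in terms of $\epsilon$, every algorithm that outputs such a vertex set in this memory needs this many passes, up to an absolute constant factor. We also give a deterministic version with the same ratio and pass bound, which uses $O(n\log n)$ bits and exponential computation time.

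## 1. INTRODUCTION

In the densest subgraph problem, the input is a graph on $n$ vertices, and the task is to find a vertex set that spans as many edges per vertex as possible. The problem is used to detect communities and link spam, to find patterns in biological networks, and to build reachability indexes [4]. The graphs in these applications are often too large to store, which motivates algorithms that only scan the list of edges.

Bahmani, Kumar and Vassilvitskii [4] showed that $O(\log_{1+\epsilon}n)$ scans and one degree counter per vertex suffice for a $(2+2\epsilon)$-approximation. Later work reached ratio $1+\epsilon$ in a single scan, by storing a sample of $O(\epsilon^{-2}n\log n)$ edges [10, 19]. These algorithms spend about $\log n$ and $\log^2 n$ bits per vertex, respectively, whereas the answer takes one bit per vertex.

Liu, Nguyen, Singer and Woodruff [18] recently studied this gap for one-pass algorithms. They showed that $O(n/\epsilon^2)$ bits suffice when the graph has $\Omega(n^2)$ edges, but that sparse graphs require $\Omega(n\log n)$ bits for small constant $\epsilon$. We determine how many passes are needed to reach $O(n)$ bits on all graphs.

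### 1.1 The streaming model

The input is a simple undirected graph with a known vertex set. Each pass presents every edge once, in an arbitrary order. We measure memory in bits, and a word is $O(\log n)$ bits. An algorithm may toss coins, but it must store any outcome that it wants to use again. Its answer is a vertex set determined by its final memory state.

### 1.2 Our contributions

Let $1/n\le\epsilon\le1/2$ and $\log(1/\epsilon)\le b\le\log n$. We give a polynomial-time algorithm that finds a $(1+\epsilon)$-approximation with probability at least $2/3$, using $O(nb)$ bits and

$$O\Big(\frac1\epsilon\log\frac{\log n}{\epsilon b}+\log\frac1\epsilon\cdot\log^*n\Big)$$

passes (Theorem 8). Conversely, for an absolute constant $c>0$, any algorithm with this guarantee and $nb$ bits needs at least

$$\frac1\epsilon\Big(c\log\frac{\log n}{b}-\log\big(2+\tfrac1\epsilon\big)\Big)$$

passes (Theorem 10). These bounds have three consequences.

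- With $\Theta(n\log(1/\epsilon))$ bits (for a large enough constant) and $\epsilon\ge(\log n)^{-c/2}$, the optimal number of passes is $\Theta(\epsilon^{-1}\log\log n)$.
- For fixed $\epsilon$, the trade-off between passes and memory is determined over the whole range of $b$, up to constant factors and an additive $O(\log^*n)$.
- For fixed $\epsilon$ and the $O(n)$ words used in [4], $O(\log^*n)$ passes suffice.

The lower bound extends to every constant ratio. In particular, even the ratio of [4] requires $\Omega(\log\log n)$ passes in $O(n)$ bits. The algorithm of [4] is deterministic, so we also give a deterministic version of ours (Theorem 9). Table 1 compares the results.

| | Ratio | Passes | Bits | Remarks |
|---|---|---|---|---|
| [4] | $2+2\epsilon$ | $O(\log n)$ | $O(n\log n)$ | deterministic |
| [10, 19] | $1+\epsilon$ | $1$ | $O(n\log^2n)$ | randomized |
| [18] | $1+\epsilon$ | $1$ | $O(n)$ | randomized, dense graphs only |
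| Theorem 8 | $1+\epsilon$ | $O(\log\log n)$ | $O(n)$ | randomized |
| Theorem 8 | $1+\epsilon$ | $O(\log^*n)$ | $O(n\log n)$ | randomized |
| Theorem 9 | $1+\epsilon$ | $O(\log\log n)$ | $O(n\log n)$ | deterministic, exponential time |
| Theorem 10 | any constant | $\Omega(\log\log n)$ | $O(n\log^{0.99}n)$ | lower bound |

**Table 1: Bounds for fixed $\epsilon$ in insertion-only streams.**

## 2. RELATED WORK

The densest subgraph can be computed exactly by flows [11, 13] or by linear programming [7], and greedy peeling gives a 2-approximation [7]. Bahmani, Goel and Munagala [3] obtained ratio $1+\epsilon$ with $O(\epsilon^{-2}\log n)$ iterations of multiplicative weights. Nguyen and Ene [24] reduced the dependence on $1/\epsilon$ to nearly linear in the offline setting.

The closest algorithmic work is the linear-time approximation scheme of Grigorescu and Taziki [14]. They repeatedly discard vertices while almost preserving the optimum, and they raise the accuracy as the instance shrinks. Our algorithm has the same outer structure. Their shrinking step computes blocking flows and so keeps a variable for every edge. Ours must work with a few bits per vertex and an optimal number of passes. It uses the extrapolated primal–dual iteration of Chambolle and Pock [6], with the edge variables represented implicitly by vertex data, as in [1]. What we add is an analysis that holds locally on every vertex subset, and a chain of nested sets that turns this guarantee into exponential shrinkage.

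**Streaming and MapReduce.** Bhattacharya et al. [5] gave a one-pass $(2+\epsilon)$-approximation in $n\,\mathrm{polylog}\,n$ space, shortly before [10, 19]. A deterministic one-pass $O(\log n)$-approximation appears in [21], and a one-pass approximation scheme for directed graphs appears in [20]. The MapReduce round bound of [4] was improved in [12, 22]. To our knowledge, no earlier algorithm achieves ratio $1+\epsilon$ on all graphs with $o(n\log n)$ bits and polylogarithmically many passes.

**Lower bounds.** The bound of $\Omega(n/p)$ bits for $p$ passes in [4] does not restrict algorithms with linear memory, and the bound of [18] concerns one pass. Our proof reveals the input gradually, as in pointer chasing [25]. Streaming lower bounds based on chasing sets and on composing permutations appear in [15] and [2]. Comparing a graph of high girth with a tree is a classical device in distributed computing [17].

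## 3. PRELIMINARIES

Let $G=(V,E)$ have $n$ vertices and at least one edge. For $S\subseteq V$, let $e(S)$ be the number of edges with both ends in $S$, and let $\deg_S(v)$ be the number of neighbors of $v$ in $S$. Logarithms and entropies are in base 2.

DEFINITION 1 (DENSITY). *Let $\rho(S)=e(S)/|S|$, with $\rho(\emptyset)=0$. Let $\rho^*(U)=\max_{S\subseteq U}\rho(S)$ and $\rho^*=\rho^*(V)$. A set $S$ is an $\alpha$-approximation if $\rho(S)\ge\rho^*/\alpha$.*

We cannot afford exact degrees, so we use a simple probabilistic counter in the spirit of [23]. Let $K$ be a positive integer. A *$K$-counter* receives nonnegative terms with sum $x$. It rounds each term, independently and without bias, to an adjacent multiple of $1/K$. Let $\hat x$ be the sum of the rounded terms. The counter stores only $\min(\hat x,2)$, which takes $O(\log 2K)$ bits.

LEMMA 2. *We have $\mathbb E\hat x=x$ and $\mathbb E|\hat x-x|\le\sqrt{x/K}$. If $x>0$, then $\Pr[\hat x\le x/2]\le4/(Kx)$.*

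PROOF. Rounding a term $a$ has variance at most $a/K$, so $\operatorname{Var}\hat x\le x/K$. Apply the inequalities of Jensen and Chebyshev. □

## 4. ALGORITHMS

The algorithm shrinks the vertex set until a sample of the remaining edges fits in memory. Section 4.1 gives the basic iteration, and Section 4.2 uses it to shrink the graph. Section 4.3 solves the small instance, and Section 4.4 assembles the algorithm. The lower bounds are in Section 4.5.

Given a target density $\lambda>0$, we write
$$f(S)=e(S)-\lambda|S|.$$

### 4.1 Scoring the vertices between two sets

Let $P\subseteq Q\subseteq V$ and $W=Q\setminus P$. We look for a set between $P$ and $Q$ on which $f$ is large. Every $v\in W$ has a score $s_v$. Each edge is shared between its ends, and the end with the lower score receives more. Precisely, let $\eta=1/48$. For $v\in W$ and a neighbor $u\in Q$, define
$$z_{vu}=\begin{cases}1&\text{if }u\in P,\\[2pt] 1/\big(1+\exp(\eta(s_v-s_u))\big)&\text{if }u\in W.\end{cases}$$
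The *load* of $v$ is $\ell_v=\sum_u z_{vu}$. A superscript $t$ means that the scores $s^t$ are used. Let $\operatorname{clip}(a)$ be the point of $[0,1]$ nearest to $a$.

---
**Algorithm 1** Score$(P,Q,\lambda,T,K)$.

1. Set $y^0_v=s^0_v=s^{-1}_v=0$ for all $v\in W$.
2. For $t=1,\dots,T$, make one pass and do the following for all $v\in W$:
   - estimate $x_v^t=(2\ell_v^{t-1}-\ell_v^{t-2})/\lambda$ with a $K$-counter;
   - set $y_v^t=\operatorname{clip}(y_v^{t-1}+\hat x_v^t-1)$ and $s_v^t=s_v^{t-1}+y_v^t$.
3. Return the sets $U(\theta)=P\cup\{v\in W: s_v^T>\theta T\}$, for $0\le\theta\le1$.
---

For an edge $uv$ inside $W$, let $w_{uv}=z_{vu}z_{uv}$. As functions of $s_v-s_u$, both $\ln z_{vu}$ and $\ln w_{uv}$ are $\eta$-Lipschitz, and $z_{vu}$ has derivative $-\eta w_{uv}$. One step changes $s_v-s_u$ by at most 1. Hence, along the segment from $s^{t-1}$ to $s^t$, every $z_{vu}$, $w_{uv}$ and $\ell_v$ varies by a factor of at most $\exp(\eta)\le25/24$. In particular,
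$$|z_{vu}^t-z_{vu}^{t-1}|\le2\eta\,w_{uv}^t\,|y_u^t-y_v^t|\le2\eta\,z_{vu}^t.\tag{4.1}$$

It follows that each edge contributes a nonnegative term to $x_v^t$. This term can be computed from $s^{t-1}$ and $y^{t-1}$ at the ends of the edge. The update depends only on $\min(\hat x_v^t,2)$, and all stored values are multiples of $1/K$. So each vertex needs $O(\log 2KT)$ bits.

We measure the effect of rounding by
$$\xi_v^t=(3+x_v^t)\,\big|y_v^t-\operatorname{clip}(y_v^{t-1}+x_v^t-1)\big|,\qquad \Xi(Z)=\sum_{v\in Z}\sum_{t=1}^T\xi_v^t .$$
Condition on the first $t-1$ steps. If $x_v^t\le4$, Lemma 2 gives $\mathbb E\xi_v^t\le14/\sqrt K$. If $x_v^t>4$, then $\xi_v^t=0$ unless $\hat x_v^t<2$, so $\mathbb E\xi^t_v\le(3+x_v^t)\cdot4/(Kx_v^t)\le7/K$. Thus, for every fixed $Z\subseteq W$,
$$\mathbb E\,\Xi(Z)\le14T|Z|/\sqrt K.\tag{4.2}$$

In part (b) of the next lemma, the error depends only on the set $S$, however small $S$ is and however many edges leave it.

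LEMMA 3. *Let $\operatorname{err}(Z)=\big(35e(Z)+\lambda|Z|+2\lambda\Xi(Z)\big)/T$. Every run of Algorithm 1 satisfies:*

*(a) $\int_0^1f(U(\theta))\,d\theta\ge f(P)-\operatorname{err}(W)$;*

*(b) $\int_0^1f(S\cap U(\theta))\,d\theta\ge f(S)-\operatorname{err}(S\cap W)$ for every $S\subseteq Q$.*

PROOF. For (a), put $S=Q$ and $c=0$. For (b), put $c=1$. Let $Z=S\cap W$. For $v\in Z$, write $\ell_v^t=a_v^t+o_v^t$, where $a_v^t$ comes from neighbors in $S$ and $o_v^t$ from neighbors in $Q\setminus S$. For every $t$,
$$\sum_{v\in Z}(a_v^t-\lambda)=f(S)-f(S\cap P).$$
Below, $t$ ranges over $1,\dots,T$, the vertex $v$ ranges over $Z$, and $uv$ ranges over the edges inside $Z$. Let $B=\frac\eta4\sum_{t}\sum_{uv}w_{uv}^t(y_u^t-y_v^t)^2$. Both parts follow from the two inequalities
$$T\int_0^1\big[f(S\cap U(\theta))-f(S\cap P)\big]d\theta\ \ge\ \sum_{t,v}(a_v^t-\lambda)y_v^t+B-34e(Z),\tag{4.3}$$
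$$\sum_{t,v}(a_v^t-\lambda)(c-y_v^t)\ \le\ B+e(Z)+\lambda|Z|+2\lambda\Xi(Z).\tag{4.4}$$

*Proof of (4.3).* The left side equals
$$\sum_{uv}\min(s_u^T,s_v^T)+\sum_v(\deg_{S\cap P}(v)-\lambda)s_v^T.$$
For an edge $uv$, let $\psi(s)=-\frac1\eta\ln\frac{\exp(-\eta s_u)+\exp(-\eta s_v)}2$. Then $\psi(0)=0$ and $\psi(s)\le\min(s_u,s_v)+34$. Also $\partial\psi/\partial s_v=z_{vu}$, and the second derivative of $\psi$ in a direction $y$ is $-\eta w_{uv}(y_u-y_v)^2$. Taylor expansion at $s^t$ therefore gives
$$\psi(s^t)-\psi(s^{t-1})\ge z_{uv}^ty_u^t+z_{vu}^ty_v^t+\tfrac\eta4w_{uv}^t(y_u^t-y_v^t)^2.$$
Summing over $t$ and $uv$ proves (4.3).

*Proof of (4.4).* Fix $v$ and omit it from the notation. The function $r\mapsto(y^{t-1}+x^t-1-r)(c-r)$ is nonpositive at $r=\operatorname{clip}(y^{t-1}+x^t-1)$, and it is $(3+x^t)$-Lipschitz on $[0,1]$. Its value at $y^t$ is thus at most $\xi^t$. Equivalently,
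$$(x^t-1)(c-y^t)\le\tfrac12\big[(c-y^{t-1})^2-(c-y^t)^2-(y^t-y^{t-1})^2\big]+\xi^t.$$
Put $y^{T+1}=c$ and $\Delta^t=y^{t+1}-y^t$. We have $\ell^t-\lambda x^t=(\ell^t-\ell^{t-1})-(\ell^{t-1}-\ell^{t-2})$ and $\ell^0=\ell^{-1}$. Summation by parts now yields
$$\sum_t(\ell^t-\lambda)(c-y^t)\le\frac\lambda2-\frac\lambda2\sum_{t<T}(\Delta^t)^2+\lambda\sum_t\xi^t+\sum_t(\ell^t-\ell^{t-1})\Delta^t.\tag{4.5}$$

We claim that (4.5) remains true with $a$ in place of $\ell$. If $c=0$, then $o^t=0$ and there is nothing to prove. If $c=1$, then $|\Delta^t|\le(1-y^t)+(1-y^{t+1})$. Using (4.1), $y^{T+1}=1$, and $o^t\le2o^{t+1}$ for $t<T$, we get
$$\sum_t(o^t-o^{t-1})\Delta^t\le6\eta\sum_to^t(1-y^t)\le\sum_to^t(c-y^t).$$
This proves the claim.

It remains to bound $\sum_{t,v}(a_v^t-a_v^{t-1})\Delta_v^t$. Only edges inside $Z$ contribute. By (4.1), the terms with $t=T$ total at most $e(Z)$. For $t<T$, the end $v$ of an edge $uv$ contributes at most
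$$2\eta w_{uv}^t|y_u^t-y_v^t||\Delta_v^t|\le\tfrac\eta8w_{uv}^t(y_u^t-y_v^t)^2+8\eta z_{vu}^t(\Delta_v^t)^2.$$
Consequently,
$$\sum_{t,v}(a_v^t-a_v^{t-1})\Delta_v^t\le e(Z)+B+\frac16\sum_v\sum_{t<T}\ell_v^t(\Delta_v^t)^2.\tag{4.6}$$

For $t<T$, both $\lambda x_v^t$ and $\lambda x_v^{t+1}$ are at least $\frac23\ell_v^t$, because loads change by a factor of at most $25/24$ per step. So if $\ell_v^t>3\lambda$, the exact updates at steps $t$ and $t+1$ both equal 1, and $\ell_v^t|\Delta_v^t|\le\frac32\lambda(\xi_v^t+\xi_v^{t+1})$. In all cases,
$$\ell_v^t(\Delta_v^t)^2\le3\lambda(\Delta_v^t)^2+\tfrac32\lambda(\xi_v^t+\xi_v^{t+1}).$$
Substitute this into (4.6), and sum the version of (4.5) for $a$ over $v$. The squares $(\Delta_v^t)^2$ cancel, and (4.4) follows. □

### 4.2 Shrinking the graph

Discarding vertices after every call of Algorithm 1 would let the errors accumulate. We instead keep a chain $U_0\supseteq U_1\supseteq U_2\supseteq\cdots$ and repeatedly recompute each set between its two neighbors. A vertex can then move both up and down. We show that the sets decrease geometrically in size, while the optimal solution climbs the chain at constant speed.

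Fix $0<\gamma\le1/2$, and call a set *dense* if its density exceeds $(1-\gamma)\lambda$.

---
**Algorithm 2** Shrink$(V_0,\lambda,\gamma,R)$, for an integer $R\ge1/\gamma$.

1. Set $T=\lceil5000/\gamma\rceil$, $h=\lceil\log_4R\rceil$, $\tau=5h$ and $K=(28T\tau^2R)^2$.
2. If $V_0$ is dense, return it. Otherwise set $U_0=V_0$ and $U_i=\emptyset$ for $i\ge1$.
3. For $t=1,\dots,\tau$, do the following in parallel for all $1\le i\le t$ with $i\equiv t\pmod 2$:
   - run Score$(U_{i+1},U_{i-1},\lambda,T,K)$;
   - compute all values $e(U(\theta))$ in one pass, and return a dense $U(\theta)$ if there is one;
   - replace $U_i$ by a set $U(\theta)$ that maximizes $f$ over $0\le\theta\le1/2$.
4. Return $U_h$ as the *remainder*.
---

LEMMA 4. *Let $N=|V_0|$ and $\rho=\rho^*(V_0)$. Algorithm 2 uses $O(\gamma^{-1}\log R)$ passes and $O(n+N\log R)$ bits. With probability at least $1-1/R$, it returns either a dense set or a remainder $U$ such that:*

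*(i) $|U|\le N/R$;*

*(ii) if $\rho\ge(1+\gamma)\lambda$, then $\rho^*(U)-\lambda\ge(1-1/R)(\rho-\lambda)$.*

PROOF. Fix a densest subset $S^*$ of $V_0$. There are at most $\tau^2$ calls of Score. By (4.2) and Markov's inequality, with probability at least $1-28T\tau^2/\sqrt K=1-1/R$, every call satisfies $\Xi(W)\le|W|$ and $\Xi(S^*\cap W)\le|S^*\cap W|$. Assume this, and assume that no dense set is returned.

*Size.* Let $D(U)=-f(U)$. No set in the chain and no candidate $U(\theta)$ is dense, so each satisfies $D(U)\ge\gamma\lambda|U|\ge0$. We claim that, at all times,
$$D(U_i)\le\gamma\lambda N4^{-i}\quad\text{for all }i\ge1.$$
The claim implies $|U_i|\le N4^{-i}$ for all $i\ge0$, and hence (i). It holds initially. When $U_i$ is updated, we have $e(W)\le e(U_{i-1})\le\lambda|U_{i-1}|$, so $\operatorname{err}(W)\le38\lambda|U_{i-1}|/T$. By the choice of $\theta$ and Lemma 3(a), the new set satisfies
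$$D(U_i)\le2\int_0^1D(U(\theta))\,d\theta\le2D(U_{i+1})+\frac{76\lambda|U_{i-1}|}T\le\gamma\lambda N4^{-i}\Big(\frac12+\frac{304}{\gamma T}\Big).$$
This proves the claim.

*Density.* Suppose that $\rho\ge(1+\gamma)\lambda$. Then $f(S^*)=(\rho-\lambda)|S^*|\ge\gamma\rho|S^*|/2$. Define the loss of a set $U$ by
$$L(U)=1-\max_{S\subseteq S^*\cap U}f(S)/f(S^*).$$
The loss lies in $[0,1]$, it vanishes at $V_0$, and it can only grow when $U$ shrinks. Since $f(S)\le(\rho-\lambda)|S|$, we also have $|S^*\setminus U|\le L(U)|S^*|$.

Consider an update of $U_i$. As $S^*\cap W\subseteq S^*\setminus U_{i+1}$,
$$\operatorname{err}(S^*\cap W)\le\frac{38\rho\,|S^*\setminus U_{i+1}|}T\le\frac{76}{\gamma T}L(U_{i+1})f(S^*).$$
Apply Lemma 3(b) to the set $S$ that attains the maximum in $L(U_{i-1})$. The loss $L(U(\theta))$ is nondecreasing in $\theta$, and the chosen $\theta$ is at most $1/2$. Therefore the new set satisfies
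$$L(U_i)\le2\int_0^1L(U(\theta))\,d\theta\le2L(U_{i-1})+\frac{152}{\gamma T}L(U_{i+1}).\tag{4.7}$$
We claim that, after round $t$, we have $L(U_i)\le8^i2^{-t}$ for all $i\equiv t\pmod2$. This is trivial for $i=0$ and for $i>t$. For the other $i$, induction and (4.7) give
$$L(U_i)\le 8^i2^{-t}\Big(\frac12+\frac{2432}{\gamma T}\Big)\le8^i2^{-t}.$$
Since $\tau=5h\equiv h\pmod2$, we end with $L(U_h)\le4^{-h}\le1/R$. So some $S\subseteq S^*\cap U_h$ has $f(S)\ge(1-1/R)(\rho-\lambda)|S^*|>0$. Dividing by $|S|\le|S^*|$ gives (ii).

*Resources.* The sets $W=U_{i-1}\setminus U_{i+1}$ of one round are disjoint. A round therefore takes $T+1$ passes, and each vertex stores its position in the chain and its data for one call. This is $O(\log R)$ bits per vertex.

The candidates of a round form a single chain with at most $\min(N+1,R^{O(1)})$ members. To compute their edge counts, we count each edge at the smallest member that contains it. This takes $O(\log n)$ bits per member. If there are at most $\sqrt n$ members, the total is $O(n)$. Otherwise $\log n=O(\log R)$, and the total is $O(N\log R)$. □

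### 4.3 Small instances

When few vertices remain, we sample edges as in [10, 19]. Those algorithms keep logarithmically many edges per vertex. A constant number per vertex is enough to estimate the density of all large sets, and we handle small sets by recursion.

LEMMA 5. *Let $U\subseteq V$ have $N$ vertices, and let $0<\gamma,\delta\le1/2$. With $O(\log^*n)$ passes and $O(n+N\gamma^{-2}\log(1/\delta)\log n)$ bits, one can find a set of density at least $(1-\gamma)\rho^*(U)$ with probability at least $1-\delta$.*

PROOF. We first describe one phase, which has an accuracy $\zeta<1/3$ and an integer parameter $k\ge4$. Compute $e(U)$, and stop if it is zero. Otherwise keep each edge inside $U$ independently with probability $q=\min\big(1,12k/(\zeta^2\rho(U))\big)$. Abort if more than $24k|U|/\zeta^2$ edges are kept. Let $\hat e(S)$ be the number of kept edges inside $S$, divided by $q$.

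Let $\rho=\rho^*(U)$, attained by $S^*$. For any $S\subseteq U$ and $s\ge|S|$, the Chernoff bound gives
$$\Pr\big[|\hat e(S)-e(S)|>\zeta\rho s\big]\le2\exp(-4ks).$$
There are at most $(3\cdot2^k)^s$ sets of any given size $s\ge2^{-k}|U|$, and $S^*$ has $2^{|S^*|}$ subsets. So, except with probability $6\exp(-3k)\le2^{-k}$, the phase does not abort and

- $|\hat e(S)-e(S)|\le\zeta\rho|S|$ whenever $|S|\ge2^{-k}|U|$;
- $|\hat e(S)-e(S)|\le\zeta\rho|S^*|$ whenever $S\subseteq S^*$.

Let $\mu\ge0$ be the largest value for which $\phi(S)=\hat e(S)-\mu|S|$ has a maximizer $A\subseteq U$ with $|A|\ge2^{-k}|U|$. Letting the parameter decrease to $\mu$ shows that $\phi$ also has a maximizer $A'$ with $|A'|<2^{-k}|U|$. Parametric flow [11] finds both sets in polynomial time and a linear number of words.

If $\mu\ge(1-2\zeta)\rho$, then $\phi(A)\ge0$ gives $\rho(A)\ge(1-3\zeta)\rho$. Otherwise we use the supermodularity of $\phi$, which gives $\phi(S^*\cap A')\ge\phi(S^*)$. Hence
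$$e(S^*\cap A')-\mu|S^*\cap A'|\ge\big((1-2\zeta)\rho-\mu\big)|S^*|>0,$$
and so $\rho(S^*\cap A')\ge(1-2\zeta)\rho$. In both cases, $\max(\rho(A),\rho^*(A'))\ge(1-3\zeta)\rho$. We compute $\rho(A)$ exactly, keep the best set seen so far, and continue with $U=A'$.

In phase $j$, use $\zeta_j=\gamma2^{-j}/3$ and $k_j$, where $k_1=\lceil\log(1/\delta)\rceil+4$ and $k_{j+1}=k_j2^{k_j-2}$. The sample bound $24k|U|/\zeta^2$ then never increases. Since $k_{j+1}\ge2^{k_j}$, the set $U$ is empty after $O(\log^*n)$ phases. Finally, $\sum_j3\zeta_j\le\gamma$ and $\sum_j2^{-k_j}\le\delta$. □

### 4.4 The complete algorithm

Throughout this section, $1\le b\le\log n$. We first test a given target density.

LEMMA 6. *Let $\lambda>0$ and $0<\gamma\le1/2$. There is a procedure Test$(\lambda,\gamma)$ that uses $O(n(b+\log\frac1\gamma))$ bits and $O(\frac1\gamma\log\frac{\log n}{\gamma b}+\log^*n)$ passes. If $\rho^*\ge(1+2\gamma)\lambda$, it finds a set of density at least $(1-\gamma)\lambda$ with probability at least $1-\gamma/250$.*

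PROOF. Let $R_1=\lceil1000/\gamma\rceil$ and $R_{j+1}=R_j^2$. Starting from $V$, apply Shrink with $R_1,R_2,\dots$, each time to the previous remainder. Stop if a dense set is found, and abort if a remainder violates Lemma 4(i). After the first call with $R_j\ge\gamma^{-3}(\log n)/b$, apply Lemma 5 to the remainder with $\delta=\gamma/500$.

We have $\sum_j1/R_j\le\gamma/500$. So, with the stated probability, either a dense set is found, or every remainder $U$ has $\rho^*(U)-\lambda\ge\gamma\lambda$ and Lemma 5 succeeds.

The $j$th remainder has at most $n/R_j$ vertices. Thus the first call uses $O(n\log\frac1\gamma)$ bits, each later call uses $O(n)$ bits, and Lemma 5 uses $O(nb)$ bits. The numbers $\log R_j$ double, so their sum is $O(\log\frac{\log n}{\gamma b})$. □

To search for the right target, we need a constant-factor estimate of $\rho^*$. A few rounds of the peeling rule of [4] provide it, even with approximate degrees.

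LEMMA 7. *With $O(nb)$ bits and $O(\log\frac{\log n}b+\log^*n)$ passes, one can find a $10^6$-approximation with probability at least $0.97$.*

PROOF. Let $V_0=V$ and $J=\lceil\log\frac{\log n}b\rceil$. In step $j=1,\dots,J$, compute $\rho_j=\rho(V_{j-1})$. If it is zero, let $V_j=\emptyset$. Otherwise estimate $x_v=\deg_{V_{j-1}}(v)/(400\rho_j)$ with a $2^j$-counter for each $v\in V_{j-1}$, and let $V_j=\{v:\hat x_v\ge1\}$. Then apply Lemma 5 to $V_J$ with $\gamma=1/2$ and $\delta=1/100$. Return the densest among its output and $V_0,\dots,V_{J-1}$.

Markov's inequality gives $\mathbb E|V_j|\le n200^{-j}$. We abort if some $|V_j|$ exceeds $n2^{-j}$, which has probability at most $1/99$. This enforces the memory bound.

Let $\mu=\rho^*/10^6$, and let $S^*$ be a densest set. In each step with $\rho_j\le\mu$, charge every removed vertex of $S^*$ its current degree. A vertex removed with $x_v\le2$ pays at most $800\mu$, and it is removed only once. By Lemma 2, a vertex with $x_v>2$ pays at most $1600\mu2^{-j}$ in expectation in step $j$. The expected total is at most $2400\mu|S^*|=0.0024\,e(S^*)$. So the total is at most $e(S^*)/2$, except with probability $0.005$. In that case, either some $\rho_j$ exceeds $\mu$, or $\rho(S^*\cap V_J)\ge\rho^*/2$. The three failure probabilities sum to less than $0.03$. □

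---
**Algorithm 3** Densest subgraph in $O(nb)$ bits.

1. Let $\tilde S$ be the output of Lemma 7, or $V$ if that is denser or the procedure aborts.
2. For $\gamma=2^{-3},2^{-4},\dots$, ending with the first value such that $6\gamma\le\epsilon$, repeat at most 120 times:
   - run Test$(\lambda,\gamma)$ with $\lambda=(1+3\gamma)\rho(\tilde S)$, and compute the density of its output;
   - if this density is at least $(1-\gamma)\lambda$, replace $\tilde S$ by the output; otherwise go to the next $\gamma$.
3. Return $\tilde S$.
---

THEOREM 8. *Let $1/n\le\epsilon\le1/2$ and $\log(1/\epsilon)\le b\le\log n$. Algorithm 3 returns a $(1+\epsilon)$-approximation with probability at least $2/3$. It uses polynomial time, $O(nb)$ bits and $O\big(\frac1\epsilon\log\frac{\log n}{\epsilon b}+\log\frac1\epsilon\cdot\log^*n\big)$ passes.*

PROOF. The probability that Lemma 7 or some test fails is at most $0.03+\sum_\gamma120\gamma/250<1/6$. Assume that none fails.

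Each replacement multiplies $\rho(\tilde S)$ by at least $(1-\gamma)(1+3\gamma)\ge1+\gamma$. A test that makes no replacement shows that
$$\rho^*<(1+2\gamma)(1+3\gamma)\rho(\tilde S)\le(1+6\gamma)\rho(\tilde S).\tag{4.8}$$
For $\gamma=1/8$ there are at most $\log_{9/8}10^6<118$ replacements, so this stage ends with (4.8). Inductively, each later stage starts with $\rho^*\le(1+12\gamma)\rho(\tilde S)$, makes at most 12 replacements, and ends with (4.8). The last stage gives the claimed ratio.

Summing the bound of Lemma 6 over the $O(\log\frac1\epsilon)$ geometrically decreasing values of $\gamma$ gives the number of passes. Section 5 accounts for finite precision. □

For $b=\log(1/\epsilon)$ and $\epsilon\ge1/\log n$, the number of passes is $O(\log_{1+\epsilon}\log n)$.

Randomness enters only through the counters and through Lemma 5. With one word per vertex, both uses can be removed.

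THEOREM 9. *For $1/n\le\epsilon\le1/2$, a deterministic algorithm with exponential computation time finds a $(1+\epsilon)$-approximation using $O(n)$ words and $O(\frac1\epsilon\log\frac{\log n}\epsilon)$ passes.*

PROOF. In Algorithm 1, take $K$ to be a large polynomial in $n$ and round deterministically. All targets satisfy $\lambda=\Omega(1)$, so $x_v^t=O(n)$, and we can ensure $\xi_v^t\le1/T$. The conclusions of Lemma 4 then always hold. In Lemma 7, use exact degrees. The sets then shrink by a factor of 200 in every step, and no vertex with $x_v>2$ is removed.

We replace Lemma 5 by a one-pass procedure that uses $O(N\gamma^{-2}\log^4n)$ words. It follows the merge-and-reduce method (see [8]). Let $\rho=\rho^*(U)$. Keep buffers $0,1,2,\dots$ of even capacity $\kappa=\Theta(N\gamma^{-2}\log^3n)$, where an edge in buffer $j$ has weight $2^j$. Edges inside $U$ enter buffer 0. When a buffer fills, pair up its edge set $F$, move a set $F'$ consisting of one edge from each pair to the next buffer, and discard the rest. Choose $F'$ so that, for all $S$,
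$$|2e_{F'}(S)-e_F(S)|\le\sqrt{6e_F(S)|S|\ln n},$$
where $e_F(S)$ counts the edges of $F$ inside $S$. By Hoeffding's inequality, a random choice violates this for a given nonempty $S$ with probability at most $2n^{-3|S|}$. So a valid choice exists, and exhaustive search finds it.

Fewer than $2\log n$ buffers ever fill, and buffer $j$ fills at most $\rho N/(2^j\kappa)$ times. Let $\omega_j$ be the total weight of the edges inside $S$ that ever enter buffer $j$. By Cauchy–Schwarz, this buffer changes the weight inside $S$ by at most $\sqrt{6\rho N\omega_j|S|\ln n/\kappa}$ in total. For a suitable constant in $\kappa$, this is at most $\gamma\rho|S|/(4\log n)$ whenever $\omega_j\le2\rho|S|$. That condition holds by induction, since $\omega_j$ is at most $e(S)$ plus the errors of the earlier buffers. The final weight inside every $S$ is therefore within $\gamma\rho|S|/2$ of $e(S)$. So a densest set of the stored weighted graph has true density at least $(1-\gamma)\rho$.

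Finally, continue the shrinking in Lemmas 6 and 7 until $N\le\gamma^2n/\log^4n$. Each test then takes $O(\frac1\gamma\log\frac{\log n}\gamma)$ passes, and the proof of Theorem 8 applies. □

### 4.5 Lower bounds

**Space lower bound.** For $\epsilon\le1/2$, an algorithm that stores its answer needs $\Omega(n)$ bits, whatever the number of passes. To see this, let $G$ consist of a clique on a uniformly random subset of $V$. Except with probability $2^{-\Omega(n)}$, a fixed set has density at most $0.14n$, while $\rho^*\ge0.24n$. Hence the algorithm must have $2^{\Omega(n)}$ possible answers.

**Pass lower bound.** The following theorem allows randomization and unlimited computation.

THEOREM 10. *Let $\epsilon>0$ and $b\ge1$. Suppose that a $p$-pass algorithm with $nb$ bits returns a $(1+\epsilon)$-approximation with probability at least $2/3$ on every stream of an $n$-vertex graph. Then*
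$$p\ge\frac1\epsilon\Big(c\log\frac{\log n}b-\log\big(2+\tfrac1\epsilon\big)\Big).$$
*The constant $c>0$ is absolute for $\epsilon\le1$, and it depends only on $\epsilon$ otherwise.*

We hide a regular graph among trees that look like it locally. The key fact is that $D$ bits of information about a bijection reveal only about $D/\log n$ bits about the image of an unknown set.

LEMMA 11. *Let $\pi$ be a random bijection between two fixed sets of size $M$, and let $X$ be a random subset of its domain, with any joint distribution. For every integer $r\ge1$,*
$$H(\pi(X)\mid X)\ge H(X\mid\pi)-\frac{\log M!-H(\pi)+2^r\log(M+1)}r .$$

PROOF. Draw $\pi$, and then draw $\vec X=(X_1,\dots,X_r)$ independently from the law of $X$ given $\pi$. Let $\vec Y=(\pi(X_1),\dots,\pi(X_r))$. The chain rule gives
$$H(\pi)+rH(X\mid\pi)=H(\vec X)+H(\vec Y\mid\vec X)+H(\pi\mid\vec X,\vec Y).$$
Let $n_1,\dots,n_{2^r}$ be the sizes of the cells of the Venn diagram of $\vec X$, and let $A=\mathbb E\log\prod_in_i!$. We can describe $\vec X$ by these sizes and then by the partition into cells, so $H(\vec X)\le2^r\log(M+1)+\log M!-A$. Subadditivity gives $H(\vec Y\mid\vec X)\le rH(\pi(X)\mid X)$. The pair $(\vec X,\vec Y)$ determines the image of each cell, so $H(\pi\mid\vec X,\vec Y)\le A$. Adding the three bounds cancels $A$ and proves the lemma. □

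*The hard distribution.* Set
$$d=\lfloor4\epsilon\rfloor+8,\qquad k=\max\big(1,\lfloor1/(4\epsilon)\rfloor\big),\qquad g=\lceil(d+1)p/k\rceil.$$
By a theorem of Erdős and Sachs [9], there is a $d$-regular graph $\Gamma$ with girth at least $2g+2$ and $\beta\le4d^{2g+2}$ vertices. Form $\Gamma'$ by replacing every edge with a path of $k$ edges. Let $\nu=kd\beta/2$ be the number of edges of $\Gamma'$. Each of $d$, $\beta$, $p$ and $|V(\Gamma')|$ is at most $\nu$. For $z\in V(\Gamma)$, the vertices within distance $gk$ of $z$ induce a tree $T_z$ in $\Gamma'$, which we root at $z$.

Let $m=\lfloor n/(\nu\beta d)\rfloor$ and $M=dm$, and assume $m\ge1$. We build $G$ as follows, making all random choices independently.

- Each $v\in V(\Gamma')$ owns a fixed set of vertices of $G$, called its *fiber*. The fiber is partitioned uniformly at random into a set $X_v$ of size $m$ and one set $X_{v,z}$ of size $(d-1)m$ for each $z$ with $v\in T_z$.
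- For each edge $uv$ of $\Gamma'$, add a uniform perfect matching between $X_u$ and $X_v$. For each $z$ with $uv\in T_z$, also add one between $X_{u,z}$ and $X_{v,z}$. Together these edges form the *block* of $uv$.

This uses at most $n$ vertices, and the others are isolated. Fix a proper edge coloring of $\Gamma'$ with $d+1$ colors, which exists by Vizing's theorem. Each pass lists the blocks in a fixed order, color by color, and lists each block lexicographically.

LEMMA 12. *Let $O$ be the output of a deterministic $p$-pass algorithm with $nb$ bits on this distribution. Let $Y_z=X_z\cup X_{z,z}$ and*
$$I=\frac{2\nu\big(p\nu nb+2\sqrt M\log(M+1)\big)}{\log M}.$$
*Then every $z\in V(\Gamma)$ satisfies $\ \mathbb E\big|\,|O\cap X_z|-|O\cap Y_z|/d\,\big|\le\sqrt{m(I+1)}$.*

PROOF. Fix $z$. Throughout, condition on all sets $X_{v,z'}$ with $z'\ne z$ and on their matchings. For $v\notin T_z$, this fixes $X_v$. For $v\in T_z$, it fixes the $M$-element set $Y_v=X_v\cup X_{v,z}$, and the sets $X_v$ are independent uniform $m$-subsets of the sets $Y_v$.

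Let $\pi_{uv}$ be the part of the block of $uv$ that is still random. Given all the sets $X_v$, these parts are independent, and the law of $\pi_{uv}$ depends only on $X_u$ and $X_v$. For $uv\in T_z$, it is a uniform bijection between $Y_u$ and $Y_v$ that matches $X_u$ to $X_v$.

Let $\Pi$ be the list of memory states at the ends of the blocks read so far. It has at most $p\nu nb$ bits. The inputs that produce a given value of $\Pi$ form a product set, with one factor for each $\pi_{uv}$.

We maintain a subtree $Q$ of $T_z$, initially all of it. Just before a block $uv$ with $v\in Q$ and $u\notin Q$ is read, we delete $v$ and its descendants from $Q$, one leaf at a time. This schedule does not depend on the input.

*The root is never deleted.* We claim that, after $j$ color classes have been read, $Q$ contains every vertex within distance $gk-j$ of $z$. Suppose that the block $uv$ triggers the deletion of $v$. Then $u$ was already outside $Q$ when the current class began. Otherwise $u$ was deleted during this class while its parent $v$ remained, so $u$ is an end of an earlier edge of the same color, which is impossible. The claim follows by induction. Only $(d+1)p\le gk$ classes are read, so $z$ stays in $Q$.

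*The potential.* Let $X_{\rm out}$ list the sets $X_v$ for $v\notin Q$, and let $\pi_Q$ list the bijections on the edges of $Q$. We track
$$\Phi=H(X_z\mid\Pi,X_{\rm out},\pi_Q).$$
Since $T_z$ is a tree, $X_z$ is initially independent of $\pi_Q$. So $\Phi$ starts at $\log\binom Mm$.

Reading a block does not change $\Phi$. If both ends are in $Q$, the new memory state is a function of $\Pi$ and $\pi_Q$. If both ends are outside $Q$, the product structure shows that $\pi_{uv}$ is independent of $(X_z,\pi_Q)$ given $(\Pi,X_{\rm out})$. The new state is then conditionally independent of them too.

Now consider deleting a leaf $v$ with parent $u$. Let $\pi:Y_v\to Y_u$ be the bijection on this edge, and let $C=(\Pi,X_{\rm out},\pi_{Q-v})$, where $X_{\rm out}$ is taken before the deletion. Given the bijections along a path, the sets at its two ends determine each other. Hence $\Phi$ changes from $H(X_v\mid\pi,C)$ to
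$$H(X_u\mid X_v,C)=H(\pi(X_v)\mid X_v,C).$$
The bijection $\pi$ is uniform and independent of $(X_{\rm out},\pi_{Q-v})$, because $X_v$ is uniform and independent of these variables and of $X_u$. Thus $H(\pi\mid C)\ge\log M!-p\nu nb$. Apply Lemma 11 for each value of $C$, with $r=\lceil\frac12\log M\rceil$, and average. This shows that $\Phi$ drops by at most $I/\nu$.

There are at most $\nu$ deletions. So the mutual information between $X_z$ and the final $\Pi$ is at most $I$.

*From information to overlap.* Let $F=\big|\,|O\cap X_z|-|O\cap Y_z|/d\,\big|$. For a fixed set $O$ and a uniform $X_z$, Hoeffding's bound for sampling without replacement [16] gives $\mathbb E\exp(tF)\le2\exp(t^2m/8)$ for all $t>0$. The actual output is a function of $\Pi$. The variational formula for relative entropy therefore gives
$$t\,\mathbb EF\le(I+1)\ln2+t^2m/8.$$
Taking $t=2\sqrt{(I+1)/m}$ proves the lemma. □

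PROOF OF THEOREM 10. Fix the coins so that the algorithm succeeds with probability at least $2/3$ on the hard distribution. We show that
$$(\log n)/b\ge C_1\nu^{14}\tag{4.9}$$
is impossible for a large absolute constant $C_1$. This proves the theorem. Indeed, $1/k\le8\epsilon$, so $\log\nu=O(\log(2+1/\epsilon)+\epsilon p)$ with a constant that depends only on $d$, and $d\le12$ when $\epsilon\le1$.

Assume (4.9). Then $m\ge n/(2\nu^3)$ and $\log M\ge\frac12\log n$, so $I+1=O(m\nu^6b/\log n)$. Let $\sigma=1/(80\beta d^2)$. For large $C_1$,
$$10\beta\sqrt{m(I+1)}\le\sigma m/2.\tag{4.10}$$

Apart from isolated vertices, $G$ is obtained from a graph $G_0$ by replacing every edge with a path of $k$ edges. The vertices of $G_0$ are those in the fibers of $V(\Gamma)$. The graph $G_0$ is the disjoint union of a forest and a $d$-regular graph $G_1$ on $\bigcup_{z\in V(\Gamma)}X_z$. For each edge $zz'$ of $\Gamma$, the graph $G_1$ has an independent uniform matching between $X_z$ and $X_{z'}$.

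Small sets in $G_1$ are sparse. The probability that some $s$-element set spans at least $2s$ edges is at most
$$\binom{\beta m}s\binom{ds}{2s}\Big(\frac sm\Big)^{2s}\le\Big(\frac{7\beta d^2s}m\Big)^s.$$
Summing over $1\le s\le\sigma m$ gives at most $0.1$. So, with probability at least $0.9$, every set of at most $\sigma m$ vertices has density at most 2 in $G_1$.

Let $O_0=O\cap V(G_0)$, $t=|O_0|$ and $a=|O\cap V(G_1)|$. By Lemma 12, (4.10) and Markov's inequality, we have $a\le t/d+\sigma m/2$ with probability at least $0.9$.

Suppose that both events occur. If $a\le\sigma m$, then $O_0$ spans at most $2a+(t-a)\le2t$ edges of $G_0$. If $a>\sigma m$, then $a\le2t/d$, and $O_0$ spans at most $da/2+(t-a)\le2t$ edges of $G_0$.

Thus $O$ contains $j\le2t$ complete subdivision paths. Let $i$ be the number of interior vertices that $O$ has on the other paths. Those paths contribute at most $i$ edges, so
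$$e(O)\le kj+i,\qquad|O|\ge t+(k-1)j+i\ge(k-\tfrac12)j+i.$$
Hence $\rho(O)\le k/(k-\frac12)$. The subdivision of $G_1$ has density $k/(k-1+2/d)$. The approximation ratio of $O$ is therefore at least
$$\frac{k-1/2}{k-1+2/d}.$$
For $k=1$, this is $d/4>1+\epsilon$. For $k\ge2$, it is at least $1+1/(4k-3)>1+\epsilon$. The algorithm thus fails with probability at least $0.8$, a contradiction. □

## 5. PRACTICAL CONSIDERATIONS

**Storage.** The current vertex set and the best answer are stored as bit vectors of length $n$. Vertex records are stored in the order of the vertices, so they need no identifiers. Vertex names are stored only for the edges kept in Lemma 5 and Theorem 9.

**Precision.** Our analysis uses coins with real biases. For $\epsilon\ge1/n$, all parameters and the total number of coins are polynomial in $n$. With $O(\log n)$-bit arithmetic, each random choice can be generated to within total variation distance $n^{-C}$, for any fixed $C$. For large $C$, this adds less than $0.01$ to the failure probability in Theorem 8.

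We chose the constants to simplify the proofs. They are large, and we have not evaluated the algorithms experimentally.

## 6. CONCLUSIONS

For fixed $\epsilon$, a $(1+\epsilon)$-approximate densest subgraph of an undirected graph can be found with a constant number of bits per vertex. In this memory, $\Theta(\log_{1+\epsilon}\log n)$ passes are necessary and sufficient.

Three questions remain. We do not know whether the $\log^*n$ term is needed when $O(n)$ words are available. Our lower bound concerns finding the set, and estimating its density may be easier. It would also be interesting to extend the algorithm to the directed and size-constrained problems of [4].
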